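# Covariance Rank and the Recursive Structure of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

A hospital's treatment protocol decides whether a positive test causes a prescription, and the protocol responds in its turn to costs and complaints. A recursive Bayesian network [Gabbay & Williamson, 2004] models such a protocol as a *network variable*, one whose values are Bayesian networks. But the hospital's records may list only tests, prescriptions, costs and complaints. Can one tell from their distribution whether it admits a higher level, and which variables would lie beneath it?

Gabbay and Williamson showed how to pass from a recursive network to a joint distribution. This paper goes in the opposite direction. It concerns an exactly known distribution on finitely many finite-valued variables, and *nested* networks, in which each variable lies directly beneath just one network variable (Sections 1 and 2). The distribution is not assumed to be faithful, positive or generic.

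If a set $M$ of variables lies beneath a $k$-valued network variable, then the probability table of $M$ against the remaining variables has rank $r\le k$. This table is exponentially large. Our main result is that its rank is controlled by covariances between *pairs* of variables, provided these are taken after updating on one generic piece of soft evidence (Section 3). If $c$ is the rank of the matrix of covariances between $M$ and the rest, we prove in Section 4 that

$$c+1\;\le\; r\;\le\; 2^{13c},$$

however many variables there are. Moreover $c=1$ exactly when $r=2$. The exponential cannot be avoided.

In Section 5 we deduce an exact criterion, in terms of these covariances, for a distribution to be generated by a given hierarchy of two-valued network variables. In Section 6 we show that if a distribution on two-valued variables does not factor into independent parts, then all such hierarchies can be read off a single, uniquely determined tree. For network variables with more values we obtain an approximate existence theorem and a weaker form of uniqueness.

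Section 7 discusses earlier work, and Section 8 takes the results beyond probability distributions.

## 1 Hidden Levels

Suppose that two groups of variables are independent conditional on a hidden two-valued variable. Then the matrix of covariances between the groups has rank at most one. Its $2\times2$ minors, Spearman's *tetrad differences*, all vanish [Spearman, 1927].

The converse is false. Let $X$ and $Y$ be independent fair bits and let $W$ be their sum modulo 2. Any two of these are independent. Take $m$ independent copies of the triple, and put the $X$'s in one group and the $Y$'s and $W$'s in the other. Every covariance between the groups is zero, yet a variable that screens off one group from the other needs $2^m$ values. Such examples are usually excluded by assumption.

Now imagine an unreliable report which makes $W=0$ more likely than $W=1$ by a factor $\lambda$. Given the report,

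$$\operatorname{Cov}(X,Y)=\frac{\lambda-1}{4(\lambda+1)}.$$

Arbitrarily weak evidence has exposed the dependence. We shall see that this is a general phenomenon: when the rank of the covariances stays small under such evidence, the rank of the entire probability table is bounded too.

## 2 Nested Networks

Let $V=\{V_1,\dots,V_n\}$, $n\ge2$, be a set of *simple variables*, each with finitely many values, and let $p$ be a distribution on $V$. For $M\subseteq V$ write $\overline M=V\setminus M$, and write $v_M$ for the restriction of an assignment $v$ to $M$.

DEFINITION 1. A *nested network* is a finite rooted tree whose leaves are the simple variables. Its other nodes are *network variables*, each with at least two children, called its direct inferiors. Each network variable has finitely many values, and the root has just one. Each value $\nu$ carries a Bayesian network on the direct inferiors, and hence a distribution $p_\nu$ on them. An assignment to all the variables has probability

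$$\prod_N p_{\nu(N)}(\text{the values assigned to the direct inferiors of }N),\tag{1}$$

where $\nu(N)$ is the value assigned to the network variable $N$. The network *generates* the marginal of (1) on $V$. It is *$k$-valued* if no network variable has more than $k$ values.

These are the recursive Bayesian networks in which each variable below the root has one direct superior and occurs in every value of that superior. Their assignments are automatically consistent and acyclic, and (1) is the distribution of [Gabbay & Williamson, 2004, Proposition 5]. Since any distribution is represented by a Bayesian network with a complete graph, we may specify a value $\nu$ just by giving $p_\nu$.

The *scope* of a node is the set of simple variables at or below it. The scopes form a *hierarchy*: a family of nonempty subsets of $V$, containing $V$ and all singletons, any two of which are nested or disjoint.

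Let $r(M)$ be the rank of the matrix $p(v_M,v_{\overline M})$, with rows indexed by $v_M$ and columns by $v_{\overline M}$. Thus $r(M)=1$ just when $M$ and $\overline M$ are independent.

PROPOSITION 2. *If $M$ is the scope of a network variable $N$ with $k$ values in a nested network generating $p$, then the matrix $p(v_M,v_{\overline M})$ is a sum of $k$ non-negative matrices of rank at most one. In particular $r(M)\le k$.*

**Proof.** Divide the factors of (1) into those belonging to $N$ or to network variables below it, and the rest. The two groups share only the variable $N$. Summing out the other network variables gives $p(v)=\sum_\nu g_\nu(v_M)h_\nu(v_{\overline M})$ with $g_\nu,h_\nu\ge0$. ■

## 3 Soft Evidence

A piece of *soft evidence* $\lambda$ gives a positive weight $\lambda_{is}$ to each value $s$ of each $V_i$. The weights may be thought of as likelihoods of independent unreliable reports. Updating on them gives

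$$p_\lambda(v)=\frac{p(v)\prod_i\lambda_{iv_i}}{Z(\lambda)},\qquad Z(\lambda)=\sum_v p(v)\prod_i\lambda_{iv_i}.$$

No reports need actually be collected, since $p_\lambda$ is just a reweighting of $p$.

Let $C_\lambda$ be the covariance matrix, under $p_\lambda$, of the indicators of the events $V_i=s$. For $X,Y\subseteq V$ let $C_\lambda[X,Y]$ be the block whose rows belong to variables in $X$ and whose columns belong to variables in $Y$. For $i\ne j$, direct differentiation gives

$$(C_\lambda)_{is,jt}=\lambda_{is}\lambda_{jt}\,\frac{\partial^2\log Z}{\partial\lambda_{is}\,\partial\lambda_{jt}}.\tag{2}$$

DEFINITION 3. The *covariance rank* of $M$ is $c(M)=\max_\lambda\operatorname{rank}C_\lambda[M,\overline M]$. Evidence $\lambda$ is *generic* if it attains this maximum for every $M$ at once.

PROPOSITION 4. *All evidence outside the zero set of some nonzero polynomial is generic. The function $c$ is symmetric and submodular:*

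$$c(M)=c(\overline M),\qquad c(X\cap Y)+c(X\cup Y)\le c(X)+c(Y).$$

**Proof.** For each $M$ choose a minor of $C_\lambda[M,\overline M]$ of size $c(M)$ that is not identically zero. These finitely many minors are rational functions of $\lambda$, and evidence at which none vanishes is generic. Fix such evidence and put $C=C_\lambda$. Symmetry of $c$ follows from that of $C$. Submodularity is an instance of the standard inequality

$$\operatorname{rank}C[X\cap Y,X'\cup Y']+\operatorname{rank}C[X\cup Y,X'\cap Y']\le\operatorname{rank}C[X,X']+\operatorname{rank}C[Y,Y'],$$

valid for any matrix (see [Oum & Seymour, 2006]), with $X'=\overline X$ and $Y'=\overline Y$. ■

Thus evidence drawn from any probability density is almost surely generic, however weak it may be. One matrix then carries all $2^n$ covariance ranks.

## 4 From Covariances to Joint Distributions

In view of (2), comparing $c$ with $r$ is a problem about polynomials. Let $T(x,y)$ be a nonzero real polynomial in two groups of variables. Its *separation rank* is the least $r$ for which

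$$T(x,y)=\sum_{i=1}^r u_i(x)w_i(y).\tag{3}$$

Equivalently, $r$ is the rank of the matrix of coefficients of $T$, with monomials in $x$ as rows and monomials in $y$ as columns. An expression (3) is shortest just when the $u_i$ are linearly independent and so are the $w_i$. The *Hessian rank* of $T$ is the rank, over the field of rational functions, of

$$H=\left(\frac{\partial^2\log|T|}{\partial x_i\,\partial y_j}\right).$$

Write $f$ for the Hessian rank. We shall show that the separation rank is already visible in Taylor terms of degree about $\log r$, and that the Taylor terms of degree at most $D$ have separation rank at most of order $D^{2f}$. Together these facts bound $r$.

PROPOSITION 5. *Let $u=(u_1,\dots,u_s)$ be real polynomials in $x_1,\dots,x_m$, of degree less than $q$ in each variable, where $q\ge2$. Suppose they span a space of dimension $\rho\ge1$.*

*(a) Let $D=\lfloor(q-1)\log_q\rho\rfloor$. At every point outside the zero set of some nonzero polynomial, the Taylor polynomials of degree $D$ of the $u_i$ span a space of dimension $\rho$.*

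*(b) If $q=2$, and at every point the vectors $u,\partial_1u,\dots,\partial_mu$ span a space of dimension at most $d+1$, then $\rho\le2^d$.*

**Proof.** At any point the matrix of all derivatives $\partial^\alpha u_i$ has rank $\rho$, since it lists the Taylor coefficients of the $u_i$ up to nonzero factors. So the vectors $\partial^\alpha u$ span a space of dimension $\rho$ over $\mathbb R(x)$. Order the multi-indices by total degree and then lexicographically. Call $\alpha$ *standard* if $\partial^\alpha u$ is not an $\mathbb R(x)$-linear combination of earlier derivatives. There are exactly $\rho$ standard multi-indices, and $0$ is one of them.

Differentiating a relation $\partial^\alpha u=\sum_{\beta<\alpha}g_\beta\,\partial^\beta u$ with respect to $x_i$ expresses $\partial^{\alpha+e_i}u$ in terms of earlier derivatives. Hence everything coordinatewise below a standard multi-index is standard. A standard $\alpha$ also has $\alpha_i\le q-1$ for each $i$. By convexity $q^{t/(q-1)}\le t+1$ for $0\le t\le q-1$, so

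$$q^{|\alpha|/(q-1)}\le\prod_i(\alpha_i+1)\le\rho .$$

Thus $|\alpha|\le D$. The standard derivatives have a nonzero $\rho\times\rho$ minor, and (a) holds wherever this minor does not vanish.

Under the hypothesis of (b), at most $d$ of the unit vectors $e_i$ are standard. Every standard multi-index is a sum of distinct standard unit vectors, so there are at most $2^d$ of them. ■

The next proposition says that a function of Hessian rank $f$ can be rebuilt locally from slices in which one side has only $f$ free coordinates. Given sets $I$ of $x$-coordinates and $J$ of $y$-coordinates, write $x=(a,\xi)$ and $y=(b,\eta)$ with $a\in\mathbb R^I$ and $b\in\mathbb R^J$. When $a$ or $b$ appears alone as an argument of $T$, it stands for $(a,0)$ or $(b,0)$.

PROPOSITION 6. *Suppose that $T$ has Hessian rank $f\ge1$, that $T(0,0)>0$, and that the $f\times f$ block $H[I,J]$ is invertible at the origin. Then there are analytic maps $A(x,b)\in\mathbb R^I$ and $B(a,y)\in\mathbb R^J$, defined near the origin, with*

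$$A(0,b)=0,\qquad B(a,0)=0,$$

*such that for all sufficiently small $x,y,a,b$,*

$$a=A(x,b)\ \text{ and }\ b=B(a,y)\quad\Longrightarrow\quad T(x,y)=\frac{T(x,b)\,T(a,y)}{T(a,b)}.\tag{4}$$

**Proof.** Put $S=\log T$ and $\mu=\nabla_bS$. Since $H[I,J]$ is invertible, $(\mu,\xi,y)$ are analytic coordinates near the origin. Work in a neighbourhood that is a box in these coordinates and on which $H[I,J]$ stays invertible. There the columns $J$ span all the columns of $H$. So at fixed $y$ the differential of each component of $\nabla_\eta S$ is a combination of the differentials of the components of $\mu$. It follows that $\nabla_\eta S$ does not depend on $\xi$ in the new coordinates. That is, for some analytic $F$,

$$\nabla_\eta S(x,y)=F\bigl(y,\nabla_bS(x,y)\bigr).$$

Fix a small $\eta$. For $0\le t\le1$ put

$$s_x(t,b)=S\bigl(x,(b,t\eta)\bigr),\qquad h(t,b,\mu)=\eta\cdot F\bigl((b,t\eta),\mu\bigr).$$

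Then

$$\partial_ts_x=h(t,b,\nabla_bs_x),\tag{5}$$

and the function $h$ does not involve $x$.

We apply the classical method of characteristics. Call a curve $b(t)$ a *characteristic for $x$* if $\dot b=-\nabla_\mu h(t,b,\nabla_bs_x(t,b))$. Since $h$ and its derivatives in $b$ and $\mu$ are $O(|\eta|)$, characteristics with small data exist throughout $[0,1]$ and stay in our neighbourhood. Along a characteristic put $\mu(t)=\nabla_bs_x(t,b(t))$. Using (5) and its gradient in $b$, we obtain

$$\dot b=-\nabla_\mu h,\qquad\dot\mu=\nabla_bh,\qquad\frac{d}{dt}s_x(t,b(t))=h-\mu\cdot\nabla_\mu h .$$

The right-hand sides are functions of $(t,b,\mu)$ alone. By uniqueness for ordinary differential equations we therefore have:

(∗) If $\nabla_bs_x(0,b)=\nabla_bs_{x'}(0,b)$, then the characteristics for $x$ and $x'$ starting at $b$ coincide, and $s_x-s_{x'}$ is constant along them.

Use the implicit function theorem to define $A(x,b)$ by

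$$\nabla_bS(a,b)\big|_{a=A(x,b)}=\nabla_bS(x,b).$$

Local uniqueness gives $A(0,b)=0$. For $y=(b_1,\eta)$, let $B(a,y)$ be the starting point of the characteristic for $(a,0)$ that reaches $b_1$ at time 1. This is analytic, by analytic dependence of solutions on their data. If $y=0$ then $h=0$ and the characteristic is constant, so $B(a,0)=0$.

Finally suppose that $a=A(x,b)$ and $b=B(a,y)$. Apply (∗) with $x'=(a,0)$ and compare times 1 and 0. This gives $S(x,y)-S(a,y)=S(x,b)-S(a,b)$, which is (4). ■

Formula (4) does not yet separate $x$ from $y$, because the $a$ and $b$ that solve its two equations depend on both. To separate them we use the multivariable Lagrange inversion formula [Good, 1960], [Gessel, 1987], in the following form.

**Good's formula.** Let $z=(z_1,\dots,z_\ell)$. Let $g$ and $\phi=(\phi_1,\dots,\phi_\ell)$ be formal power series in $z$ and further variables $\omega$, with $\phi(z,0)=0$. Then $z=\phi(z,\omega)$ has a unique solution $z^*(\omega)$ without constant term, and

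$$g(z^*,\omega)=\sum_{\gamma\in\mathbb N^\ell}[z^\gamma]\Bigl(g\;\phi^\gamma\,\det\bigl(\mathbf 1-\partial\phi/\partial z\bigr)\Bigr).\tag{6}$$

Here $[z^\gamma]$ extracts a coefficient. The formula is usually written for the system $z_i=t_i\phi_i$, with a factor $t^\gamma$ in the sum. We may set every $t_i=1$ because $\phi^\gamma$ has no terms of degree less than $|\gamma|$ in $\omega$.

THEOREM 7. *Let $T(x,y)$ be a nonzero real polynomial of degree less than $q$ in each variable, where $q\ge2$. If $T$ has separation rank $r$ and Hessian rank $f$, then*

$$f+1\le r\le q^{13f}.$$

*If $q=2$ then also $r\le2^{2^f-1}$.*

**Proof.** Take a shortest expression (3), and consider the bordered matrix

$$\widehat H=\begin{pmatrix}T&(\nabla_yT)^{\mathsf T}\\ \nabla_xT&\partial_x\partial_yT\end{pmatrix}=\sum_{i=1}^r\begin{pmatrix}u_i\\ \nabla u_i\end{pmatrix}\begin{pmatrix}w_i\\ \nabla w_i\end{pmatrix}^{\mathsf T}.$$

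Where $T\neq0$, the Schur complement of the top left entry is $TH$. So $\widehat H$ has rank $f+1$ over the rational functions, and rank at most $f+1$ at every point. The displayed sum shows that $f+1\le r$.

Suppose $q=2$, and fix $y$. By Proposition 5(b), the polynomials $T$ and $\partial T/\partial y_j$, as functions of $x$, span a space of dimension at most $2^f$. Because the $u_i$ are linearly independent, this is also the dimension spanned by the vectors $w(y)$ and $\partial_jw(y)$ in $\mathbb R^r$. Applying Proposition 5(b) again, this time to $w$, gives $r\le2^{2^f-1}$.

We turn to the main bound. If $f=0$ then $\log|T|$ is locally a function of $x$ plus a function of $y$, so $r=1$. Suppose then that $f\ge1$, and let $D=\lfloor(q-1)\log_qr\rfloor$. Choose a point at which $T\ne0$, some $f\times f$ block $H[I,J]$ is invertible, and Proposition 5(a) holds for both $u$ and $w$. Translate this point to the origin, and change the sign of $T$ if necessary so that $T(0,0)>0$.

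Let $T_D$ consist of the terms of $T$ that have degree at most $D$ in $x$ and at most $D$ in $y$. It is obtained from (3) by truncating each $u_i$ and $w_i$. The truncations remain linearly independent, so $T_D$ still has separation rank $r$.

Take $A$ and $B$ from Proposition 6. Since $\partial A/\partial b$ and $\partial B/\partial a$ vanish at the origin, the equations $a=A(x,b)$, $b=B(a,y)$ have an analytic solution that vanishes at $x=y=0$. Apply (6) with

$$z=(a,b),\qquad\omega=(x,y),\qquad\phi=(A,B),\qquad g=\frac{T(x,b)\,T(a,y)}{T(a,b)}.$$

By (4) the left-hand side of (6) is $T(x,y)$. By expansion in principal minors and the Cauchy–Binet formula, the determinant in (6) is

$$\det\Bigl(\mathbf 1-\frac{\partial A}{\partial b}\frac{\partial B}{\partial a}\Bigr)=\sum_{K,L}(-1)^{|K|}\det\Bigl(\frac{\partial A}{\partial b}\Bigr)_{K,L}\det\Bigl(\frac{\partial B}{\partial a}\Bigr)_{L,K},$$

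where $K\subseteq I$ and $L\subseteq J$ have equal size. For $\alpha\in\mathbb N^I$ and $\beta\in\mathbb N^J$ put

$$U_{\alpha KL}(x,b)=T(x,b)\,A^\alpha\det\Bigl(\frac{\partial A}{\partial b}\Bigr)_{K,L},$$

$$W_{\beta KL}(a,b,y)=(-1)^{|K|}\frac{T(a,y)}{T(a,b)}\,B^\beta\det\Bigl(\frac{\partial B}{\partial a}\Bigr)_{L,K}.$$

As $U_{\alpha KL}$ does not involve $a$, formula (6) becomes

$$T(x,y)=\sum_{\alpha,\beta,K,L}\ \sum_{0\le\delta\le\beta}\bigl([b^\delta]\,U_{\alpha KL}\bigr)\bigl([a^\alpha b^{\beta-\delta}]\,W_{\beta KL}\bigr),\tag{7}$$

where $\delta\le\beta$ is meant coordinatewise. In each term the first factor is a series in $x$ alone and the second is a series in $y$ alone.

Now $A$ and $\partial A/\partial b$ vanish identically at $x=0$. So the first factor has no terms of degree less than $|\alpha|+|K|$. Likewise the second has none of degree less than $|\beta|+|L|$. A term of (7) can therefore contribute to $T_D$ only if

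$$|\alpha|+|K|\le D\quad\text{and}\quad|\delta|+|L|\le D.$$

The first factor depends only on $(\alpha,K,\delta,L)$. Collecting terms with the same first factor, we find that $r\le E^2$, where $E$ is the number of pairs $(\alpha,K)$ with $|\alpha|+|K|\le D$.

For any $0<\zeta<1$,

$$E\le\zeta^{-D}\sum_{\alpha,K}\zeta^{|\alpha|+|K|}=\zeta^{-D}\Bigl(\frac{1+\zeta}{1-\zeta}\Bigr)^f.$$

Take $\zeta=q^{-1/(8(q-1))}$. Then $\zeta^{-2D}\le r^{1/4}$, and

$$\frac{1+\zeta}{1-\zeta}=1+\frac2{\zeta^{-1}-1}\le1+\frac{16(q-1)}{\ln q}\le q^{39/8}.$$

For the last step, the quantity $1+16(q-1)/\ln q$ is less than 25 when $q=2$, and at most $16q\le q^4$ when $q\ge3$. Hence $r\le r^{1/4}q^{39f/4}$, that is, $r\le q^{13f}$. ■

THEOREM 8. *For every distribution on finitely many finite-valued variables, and every set $M$ of these variables,*

$$c(M)+1\le r(M)\le2^{13c(M)}.$$

*Moreover $c(M)=0$ if and only if $r(M)=1$, and $c(M)=1$ if and only if $r(M)=2$.*

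**Proof.** Apply Theorem 7 to $Z$, taking as $x$ the weights belonging to $M$ and as $y$ the remaining weights. Here $q=2$. The matrix of coefficients of $Z$ is the probability table, so the separation rank is $r(M)$. By (2) the Hessian rank is $c(M)$. The last sentence follows from $c+1\le r\le2^{2^c-1}$. ■

EXAMPLE 9. If $M$ and $\overline M$ are single variables that always agree and take $k$ values with positive probability, then $r=k$ and $c=k-1$. If instead there are $m$ independent pairs of correlated bits, each pair with one member in $M$, then $c=m$ and $r=2^m$. So the lower bound is attained, and the upper bound is best possible apart from the constant 13.

## 5 Existence of Network Variables

We can now give a converse to Proposition 2 whose hypothesis mentions only covariances.

THEOREM 10. *Let $p$ be any distribution on $V$ and let $\mathcal H$ be a hierarchy.*

*(a) Some two-valued nested network with hierarchy $\mathcal H$ generates $p$ if and only if $c(M)\le1$ for every non-singleton $M\in\mathcal H$.*

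*(b) Suppose $c(M)\le\kappa$ for every non-singleton $M\in\mathcal H$. Let $R=2^{13\kappa}$ and $0<\varepsilon<1$. Then some nested network with hierarchy $\mathcal H$, whose network variables have at most $(3nR/\varepsilon)^R$ values each, generates a distribution within $\varepsilon$ of $p$ in $\ell_1$ distance.*

**Proof.** (a) Necessity follows from Proposition 2 and Theorem 8. For sufficiency, let $\mathcal U_M$ be the span of the functions $v_M\mapsto p(v_M,v_{\overline M})$ when $M\in\mathcal H$ is not a singleton. By Theorem 8 this space has dimension at most two, and $\mathcal U_V$ is spanned by $p$. When $M$ is a singleton let $\mathcal U_M$ consist of all functions of $v_M$.

Each $\mathcal U_M$ has a basis of distributions in which every member has a *private point*, an assignment at which it alone is nonzero. For a singleton take the point masses. In dimension one the claim is trivial. In dimension two, the distributions in $\mathcal U_M$ form a nondegenerate segment, and we take its endpoints $g_0,g_1$. Since the segment cannot be prolonged beyond $g_0$, there is an assignment at which $g_0=0<g_1$. The same holds with $g_0$ and $g_1$ exchanged.

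Let $M$ have children $M_1,\dots,M_s$ in the hierarchy, and let $g$ belong to the basis of $\mathcal U_M$. Fixing the arguments of $g$ outside $M_i$ gives a member of $\mathcal U_{M_i}$. Hence $g\in\mathcal U_{M_1}\otimes\dots\otimes\mathcal U_{M_s}$. Expand $g$ in the product basis. Evaluating at tuples of private points shows that the coefficients are non-negative, and summing over all assignments shows that they total one.

Give the network variable with scope $M$ one value for each basis member $g$. Let the coefficients of $g$ be the corresponding distribution on its direct inferiors. By induction from the leaves, this value generates the distribution $g$ on $M$. In particular the root generates $p$.

(b) We treat the non-singleton members $M\ne V$ of $\mathcal H$ one at a time, children before parents. There are fewer than $n$ of them. At each stage $V$ is partitioned into members of $\mathcal H$, and each block carries a variable that is a function of the simple variables in that block. Initially the blocks are the singletons, each carrying its own variable.

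When the turn of $M$ comes, let $X$ be the tuple of variables carried by its children and $Y$ the tuple carried by the other blocks. As $X$ is a function of $v_M$ and $Y$ of $v_{\overline M}$, the table $p(X,Y)$ has rank at most $r(M)\le R$. So the conditional distributions $p(Y\mid X=x)$, for $x$ of positive probability, span a space of dimension at most $R$. Choose from among them a basis of greatest volume. By Cramer's rule each of them has all its coordinates in $[-1,1]$.

Divide $[-1,1]$ into at most $3nR/\varepsilon$ intervals of length at most $\varepsilon/(nR)$. This divides the coordinate vectors into cells. Let $N_M$ record the cell containing $p(Y\mid X)$, keeping only occupied cells as values. Two conditionals in one cell are within $\varepsilon/n$ in $\ell_1$, and $p(Y\mid N_M)$ is an average of those in its cell. Hence

$$\bigl\|\,p(X,Y)-p(N_M,Y)\,p(X\mid N_M)\,\bigr\|_1\le\varepsilon/n.\tag{8}$$

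Give each value of $N_M$ the distribution $p(X\mid N_M)$. Then merge the children of $M$ into one block, carrying $N_M$.

At the end, give the root the joint distribution of the variables that remain. The resulting network generates its distribution by undoing the merges in reverse order. Each step applies a stochastic kernel, which cannot increase an existing $\ell_1$ error, and by (8) it adds an error of at most $\varepsilon/n$. ■

Part (a) says that tetrad differences which vanish under generic soft evidence always have an explanation by two-valued network variables. The next example shows why (b) is only approximate.

EXAMPLE 11. Take a convex $m$-gon. Let $V_1$ range over its vertices, let $V_2$ be a copy of $V_1$, and let $V_3$ range over its edges. Give each vertex–edge pair a probability proportional to the distance of the vertex from the line of the edge. These distances are affine functions of the vertex, so $M=\{V_1,V_2\}$ has $r(M)\le3$ and $c(M)\le2$. If $M$ is the scope of a $k$-valued network variable, then by Proposition 2 the support of each row of the table is a union of some of $k$ fixed sets. The $m$ nonzero rows have different supports, so $k\ge\log_2m$. Thus covariance rank two places no bound on the number of values needed for an exact representation.

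## 6 Uniqueness of Levels

Many nested networks may generate the same distribution. We now ask how far their hierarchies can disagree.

Call $p$ *connected* if no nonempty proper subset of $V$ is independent of its complement. By Theorem 8, $c(M)\ge1$ for every nonempty proper $M$ in this case. Any distribution is a product of connected ones. Two sets *cross* if they and their complements divide $V$ into four nonempty parts.

DEFINITION 12. A *split* of a connected distribution is a nonempty proper subset $M$ of $V$ such that $r(M)=2$ or one of $M,\overline M$ is a singleton.

PROPOSITION 13. *If two splits $X$ and $Y$ of a connected distribution cross, then $X\cap Y$, $X\cup Y$, $X\setminus Y$, $Y\setminus X$ and the symmetric difference $X\triangle Y$ are splits.*

**Proof.** A singleton or its complement crosses nothing, so $c(X)=c(Y)=1$. Put $P_1=X\cap Y$, $P_2=X\setminus Y$, $P_3=Y\setminus X$ and $P_4=\overline{X\cup Y}$. Proposition 4, applied to $X,Y$ and to $X,\overline Y$, gives

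$$c(P_1)+c(P_4)\le2,\qquad c(P_2)+c(P_3)\le2.$$

By connectedness each $c(P_i)=1$.

Let $C=C_\lambda$ for generic $\lambda$. The columns of $C[P_i,\overline{P_i}]$ are multiples of one nonzero vector $z_i$. Since $C$ is symmetric, $C[P_i,P_j]=\gamma_{ij}z_iz_j^{\mathsf T}$ for $i\ne j$, with $\gamma_{ij}=\gamma_{ji}$. The conditions $c(X)=c(Y)=1$ give

$$\gamma_{13}\gamma_{24}=\gamma_{14}\gamma_{23}=\gamma_{12}\gamma_{34}.$$

Equality of the first and last products says that $c(P_2\cup P_3)\le1$. So all five sets have covariance rank one, and by Theorem 8 they are splits. ■

A *marked tree* is an unrooted tree with leaf set $V$ and no vertex of degree two, in which some vertices of degree at least four are marked. Deleting an edge divides $V$ into the two *sides* of that edge. Deleting an inner vertex divides $V$ into the *branches* at that vertex. The tree *displays* a set if it is a side of an edge, or a union of some but not all of the branches at a marked vertex.

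THEOREM 14. *For every connected distribution on $n\ge3$ variables there is exactly one marked tree that displays all its splits and nothing else. Given $C_\lambda$ for generic $\lambda$, this tree can be found with polynomially many rank computations and polynomial additional time.*

**Proof.** The passage from Proposition 13 to a tree follows [Cunningham & Edmonds, 1980]; we give the argument in full.

Call a split *strong* if no split crosses it. The strong splits include the singletons, are closed under complements, and do not cross each other. Any such family is the family of edge sides of a unique tree with leaf set $V$ and no vertex of degree two [Buneman, 1971].

Let $M$ be a split that is not strong. It crosses no edge side and is not one itself. So exactly one side of each edge lies wholly within $M$ or wholly within $\overline M$. Direct the edge away from that side. Some vertex has all its edges directed towards it, and this vertex is not a leaf. Then $M$ is a union of branches at this vertex, and both $M$ and $\overline M$ contain at least two branches. Mark every vertex that arises in this way.

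Fix a marked vertex $t$, and let $\Omega$ be its set of branches. Let $\mathcal F$ consist of the subsets of $\Omega$ whose unions are splits. We must show that $\mathcal F$ contains every nonempty proper subset of $\Omega$. It contains the singletons, is closed under complements, and inherits the closure properties of Proposition 13.

Call $F\in\mathcal F$ *nontrivial* if $2\le|F|\le|\Omega|-2$. The union of a nontrivial $F$ is not an edge side, so some split $Y$ crosses it. This $Y$ is not strong, so it is a union of branches at some vertex. That vertex must be $t$, since otherwise $Y$ or $\overline Y$ would lie within one branch at $t$. Thus every nontrivial member of $\mathcal F$ is crossed by another.

For $i,j\in\Omega$ write $i\sim j$ if $i=j$ or $\{i,j\}\in\mathcal F$. This is an equivalence relation, because for distinct $i,j,k$ the sets $\{i,j\}$ and $\{j,k\}$ cross and have symmetric difference $\{i,k\}$. We claim that every nontrivial $F$ lies in one class, and argue by induction on $|F|$.

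The case $|F|=2$ is immediate. If $|F|\ge3$, a member crossing $F$ divides it into two members $F_1,F_2$ of $\mathcal F$, with $|F_1|\ge2$ say. By induction each lies in one class. Choose $G\in\mathcal F$ crossing $F_1$. One of $G$ and $\Omega\setminus G$ meets $F_2$ and does not contain $\Omega\setminus F$. Indeed, if either contains $\Omega\setminus F$ then the other has both properties, and if neither does we take one that meets $F_2$. Call this set $G'$. It lies inside $F$ or crosses $F$, so $G'\cap F\in\mathcal F$. This intersection is smaller than $F$ and meets both $F_1$ and $F_2$. By induction it lies in one class, which proves the claim.

Apply the claim to a nontrivial member, to its complement, and to a member crossing it. We find that $\Omega$ is a single class, so $\mathcal F$ contains all pairs. Each larger proper subset is obtained from a pair by repeatedly taking the union with a crossing pair. This proves existence.

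For uniqueness, note that in any marked tree the edge sides are exactly the displayed sets that no displayed set crosses. So the splits determine the tree. They also determine the marks, since a vertex of degree at least four is marked just when unions of two of its branches are displayed.

To find the tree, root it at the leaf $V_1$. For distinct $i,j\ne1$, let $L_{ij}$ be the intersection of all splits that contain $V_i,V_j$ and omit $V_1$. A fourth variable $V_l$ lies outside $L_{ij}$ just when

$$\min\{c(M):V_i,V_j\in M,\ \ V_1,V_l\notin M\}=1.$$

This is the minimum of a submodular function, which can be found in polynomial time from polynomially many evaluations [Schrijver, 2000].

Let $t$ be the lowest common ancestor of $V_i$ and $V_j$. If $t$ is unmarked, $L_{ij}$ is the set of leaves below $t$. If $t$ is marked, $L_{ij}$ is the union of the two branches containing $V_i$ and $V_j$. Join two of the distinct sets $L_{ij}$ when they *overlap*, that is, when they meet and neither contains the other. The connected components then correspond to the inner vertices. The union of a component is the set of leaves below its vertex, and the vertex is marked just when the component contains more than one set. ■

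COROLLARY 15. *Let $p$ be a connected distribution on $n\ge3$ two-valued variables. A hierarchy is that of a two-valued nested network generating $p$ if and only if the tree of Theorem 14 displays all its members other than $V$. Every such hierarchy extends to another that contains a side of every edge of the tree.*

**Proof.** Singletons and their complements now have $r=2$, so the splits are exactly the sets with $c=1$. The first statement is then Theorem 10(a).

For the second, let $X$ be an edge side. It crosses no member of the hierarchy. So a member $M$ overlapping $X$ must contain $\overline X$, and a member $M'$ overlapping $\overline X$ must contain $X$. If both existed they would be intersecting proper subsets with union $V$, which is impossible in a hierarchy. Hence one of $X,\overline X$ can be added. Repeat for each edge. ■

So the edges of the tree are divisions of the system which no two-valued nested network can cut across. Two such networks can have crossing scopes only at a marked vertex, and there every grouping of the branches is admissible. For example, if $n\ge4$ variables are independent noisy copies of one hidden bit, the tree is a marked star. The corollary does not say which part of the tree is the top level, nor how the arrows within a level point.

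With more values the same conclusion fails. For a generic Markov field of bits on a long cycle, every arc of moderate length has $r=4$, while the symmetric difference of two crossing arcs can have $r=16$. Nevertheless Theorem 8 yields one system of divisions that serves for all $k$.

Call a set $W$ of at least two variables *$R$-cohesive* if every $M$ with $r(M)\le R$ contains either more than two thirds or less than one third of $W$. Say that $M$ *separates* $W$ from $W'$ if it contains more than two thirds of $W$ and less than one third of $W'$.

THEOREM 16. *For every distribution $p$ on $V$ there is a family $\mathcal N$ of pairwise non-crossing sets, canonically determined by $c$, with the following property. Let $k\ge1$, let $R=2^{13(k-1)}$, and let $W,W'$ be $R$-cohesive. Suppose that in some nested network generating $p$, the scope of a network variable with at most $k$ values separates $W$ from $W'$. Then so does some $M\in\mathcal N$ with $r(M)\le R$.*

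**Proof.** We use the canonical tree-of-tangles theorem [Grohe & Schweitzer, 2016], [Diestel *et al.*, 2019]. It concerns an integer-valued symmetric submodular function $c$ with $c(\varnothing)=0$. A *tangle of order $k$* is a family of sets with $c<k$ that contains $M$ or $\overline M$ whenever $c(M)<k$, contains no singleton, and in which any three members have a common element. A set $M$ *distinguishes* one tangle from another if $M$ belongs to the first and $\overline M$ to the second. The theorem supplies a family $\mathcal N$ of pairwise non-crossing sets, closed under complements and invariant under isomorphisms of $c$. Whenever two tangles can be distinguished, $\mathcal N$ contains a distinguishing set with the least possible value of $c$.

By Proposition 4 this applies to covariance rank. By Theorem 8, every set with $c(M)<k$ has $r(M)\le R$. Hence the sets with $c(M)<k$ that contain more than two thirds of $W$ form a tangle of order $k$, and likewise for $W'$. The given scope has $c\le k-1$, by Proposition 2 and Theorem 8, so it distinguishes these tangles. Therefore some $M\in\mathcal N$ with $c(M)\le k-1$ distinguishes them. This $M$ separates $W$ from $W'$ and has $r(M)\le R$. ■

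## 7 Related Work

*Tetrad and rank constraints* are well understood for linear models. The tetrad representation theorem [Spirtes *et al.*, 2000] and trek separation [Sullivant *et al.*, 2010] say which blocks of the covariance matrix have low rank for all values of the parameters of a given graph. To infer structure from them, one assumes that the distribution comes from such a model and has no accidental rank deficiencies. Theorems 8 and 10 vary the evidence in place of the parameters, and apply to every finite distribution.

*Latent trees* with two-valued hidden variables were reconstructed from pairwise correlations in [Pearl & Tarsi, 1986], the closest ancestor of Section 6. There the distribution is assumed to come from such a tree. Here the covariances also decide whether the hidden variables exist, and peers may depend on each other in any way.

*Ranks of probability tables* are used to describe or identify discrete latent structures in [Allman & Rhodes, 2008], [Ishteva *et al.*, 2012], [Kong *et al.*, 2024] and [Gu, 2025], within specified model classes. The logarithm of this rank is not submodular in general [Cadney *et al.*, 2014], which obstructs a direct use of decomposition theory. Theorem 8 removes the obstruction by comparing it with the cut-rank function of one symmetric matrix. For the passage from rank two to non-negative factors, see [Cohen & Rothblum, 1993] and [Allman *et al.*, 2015]; the proof of Theorem 10(a) applies the matrix argument at each level. The counting argument in Example 11 is standard for slack matrices [Goemans, 2015].

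*Derivatives of the polynomial $Z$* were made the basis of Bayesian network inference in [Darwiche, 2003]. The case $c=0$ of Theorem 8 is essentially the known test for variable-disjoint factors of a multilinear polynomial [Shpilka & Volkovich, 2010]. The rank of a mixed Hessian has served as a lower bound on communication since [Abelson, 1980]; see also [Blanc *et al.*, 2026]. The inequality $f+1\le r$ is of this familiar kind. The new part of Theorem 7 is the bound in the other direction, independent of the number of variables. Its proof combines three classical tools: standard monomials, characteristics, and Good's inversion formula.

## 8 Other Kinds of Network

Theorem 7 makes no use of positivity. Take any nonzero real array $p(v_1,\dots,v_n)$, and replace $C_\lambda$ by the Hessian of $\log|Z|$ at a generic point. Call the array connected if $r(M)\ge2$ for every nonempty proper $M$. Then Theorems 8 and 14 hold with the same proofs. Two classical decompositions turn out to be instances of the resulting tree.

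EXAMPLE 17 (Graphs). For a connected graph, let $p(v)=(-1)^{\sum v_iv_j}$ with $v_i\in\{0,1\}$, the sum being over the edges. Then $r(M)=2^d$, where $d$ is the rank over $\mathbb F_2$ of the adjacency matrix between $M$ and $\overline M$. So $r(M)=2$ just when the edges between the two sides form a complete bipartite graph. The tree of Theorem 14 is that of the split decomposition [Cunningham, 1982].

EXAMPLE 18 (Matroids). For a connected matroid, let $p$ be the indicator of its bases. Let $d$ be the matroid connectivity of $M$. The number of elements that a basis has in $M$ takes $d+1$ values, and the table is block diagonal accordingly, so $r(M)\ge d+1$. When $d=1$, each of the two blocks has rank one. So the splits are the 2-separations together with the trivial ones, and we obtain the tree of [Cunningham & Edmonds, 1980].

The case $q>2$ of Theorem 7 also has a statistical reading. Suppose the $V_i$ take values in $\{0,\dots,q-1\}$, and reweight $p$ by $\prod_i\lambda_i^{v_i}$ for generic positive $\lambda_i$. Let $c'$ be the rank of the ordinary covariance matrix between the variables in $M$ and those in $\overline M$, with one row or column for each variable. Applying Theorem 7 to the probability generating function gives $c'+1\le r(M)\le q^{13c'}$.

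## 9 Conclusion

After generic soft evidence, one covariance matrix bounds the rank of a finite distribution across every division of its variables, from above as well as from below. It decides exactly which hierarchies of two-valued network variables can generate the distribution. For a connected distribution on two-valued variables, it organises all these hierarchies into one tree.

Three questions are left open. We do not know whether $r\le2^c$ always holds, which by Example 9 would be best possible. Our results concern exact ranks and give no finite-sample guarantee. And our existence and uniqueness theorems do not cover recursive networks in which a variable lies directly beneath several network variables.
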